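# Eliminating Mixed Equilibria in Principal-Agent Boolean Games with Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

In a principal-agent Boolean game, a principal who sees only some of the variables pays the agents so that their equilibria satisfy her objective. The existing theory concerns pure equilibria, and a contract that succeeds by that standard may leave a mixed equilibrium in which the objective always fails. We determine when the objective can be secured with probability one in every mixed Nash equilibrium. We assume at least three agents, let contracts ask for reports from arbitrary finite sets, and keep payments strictly below a given cap, which is no restriction in games without costs.

Under these assumptions, a contract exists if and only if an explicit map from the failing equilibria, as the principal sees them, to a sphere is stably null-homotopic. The problem is therefore decidable, although the report sets are unbounded. With costs given by circuits, it is EXPSPACE-complete when one variable is observable. Every element of the stable homotopy groups of spheres occurs as the obstruction in some three-agent game. In contrast, it is undecidable whether the objective can be secured by bonuses that depend continuously on the distribution of observed actions.

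## 1 Introduction

Moral hazard arises when a principal delegates work that she cannot fully inspect. With several agents, she also faces a problem of multiplicity. A contract under which diligence is an equilibrium may have other equilibria in which the work is not done, and she may be unable to tell which is being played. To rely on the outcome, she needs a contract under which every equilibrium is acceptable.

Hyland, Gutierrez and Wooldridge [2023] pose this problem in Boolean games. Agents control Boolean variables and pursue logical goals, and payments may depend only on an observable subset of the variables. Their contracts eliminate unwanted pure equilibria, if necessary by creating cycles of deviations that involve several agents. However, agents facing such a cycle can randomise over it, and the objective may then fail just as before (Example 1). A guarantee about rational behaviour has to cover mixed equilibria as well.

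We settle when such a guarantee can be given. We allow the principal to collect unverifiable reports, an extension proposed at the end of their paper, and we let her choose any finite report sets. Payments lie strictly below a given cap. For games with at least three agents, we prove the following.

1. **Characterisation.** A suitable contract exists if and only if a map $\omega$ to a sphere, defined from the game without reference to reports, is stably null-homotopic (Theorem 1). The guarantee is exact, and no genericity is assumed.
2. **Universality.** With hidden actions, $\omega$ can represent any element of the stable homotopy groups of spheres (Theorem 2). One consequence is a game for which the principal cannot guarantee a success among three independent copies, but can among four (Corollary 1).
3. **Complexity.** The existence of a contract is decidable (Theorem 3). With one observable variable and costs given by circuits, it is EXPSPACE-complete (Theorem 4).
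4. **Reports do more than reveal behaviour.** Finite contracts are strictly more powerful than continuous rules that set bonuses from the true distribution of observed actions. The existence of such a rule is undecidable (Theorem 5).

The idea is that any contract affects the agents' actions only through a vector of expected bonuses, which is determined together with the reports by a fixed-point condition. A successful contract keeps all these fixed points away from the failing equilibria. Reports add coordinates to the fixed-point problem, which corresponds to suspending $\omega$. Conversely, we turn a null-homotopy into an arithmetic expression that the reports evaluate exactly in every equilibrium.

## 2 Related Work

**Incentives in Boolean Games:** Wooldridge et al. [2013] study taxation schemes, and Harrenstein et al. [2017] characterise the sets of pure equilibria that taxes can remove. Hyland et al. [2023] add partial observation. All three concern pure equilibria and have no reports.

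**Moral Hazard and Implementation:** Moral hazard in teams goes back to Holmström [1982], and Ma [1988] uses messages to remove unwanted equilibria of incentive contracts. Jackson [1992] criticises mechanisms that rely on unbounded message spaces or ignore mixed equilibria; Example 1 is an instance of his objection. For hidden preferences, Chen et al. [2022] show that Maskin monotonicity characterises mixed Nash implementation by finite mechanisms with lotteries and transfers. Their designer chooses the outcome. Ours cannot, since it consists of the agents' own, partly hidden, actions. We know of no earlier exact criterion or decision procedure for this setting.

**Stability of Equilibria:** Studying the projection from an equilibrium graph to a space of perturbations is an idea of Kohlberg and Mertens [1986] and Mertens [1989]. Govindan and Wilson [2005] show that an equilibrium component of index zero can be removed by duplicating strategies and perturbing payoffs, and Govindan et al. [2023] prescribe the equilibria that remain. Those perturbations may depend on all actions.

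The closest mathematical precedent is the characterisation of metastable sets by a strong form of homotopic essentiality [Govindan and Wilson, 2008]. The insight that embedding a game in larger games leads to such a condition is theirs, and our necessity proof is in the same spirit. They allow general perturbations of best-reply correspondences. We must produce a finite table of payments that ignores the hidden variables and excludes a set of equilibria that need not be closed.

**Computation:** Our arithmetic gadgets adapt those of Daskalakis et al. [2009] and Etessami and Yannakakis [2010]. Datta [2003] realises algebraic varieties as equilibrium sets. Franek and Krčál [2015] apply computational homotopy theory to the robust solvability of equations.

## 3 Preliminaries

**Boolean Games:** A game is a structure $B=(N,\Phi,(\Phi_i),(\gamma_i),(c_i))$ with agents $N=\{1,\dots,n\}$. The sets $\Phi_i$ partition the variables $\Phi$, and agent $i$ chooses a valuation $v_i\in V_i$ of $\Phi_i$. It has a propositional goal $\gamma_i$ and a non-negative rational cost function $c_i$ on profiles, with maximum $c_i^*$. Costs are given by Boolean circuits.

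The principal has an objective $\varphi$ and a non-empty observable set $\mathcal O\subseteq\Phi$. We write $Y_i$ for the set of valuations of $\Phi_i\cap\mathcal O$, and $y_i\in Y_i$ for the observable part of $v_i$. For a finite set $S$, $\Delta(S)$ is the set of distributions on $S$. Square brackets denote indicators.

**Utilities:** Payments are rational numbers in $[0,\beta)$, for a given rational cap $\beta>0$. Agent $i$ maximises the expectation of its payment plus
$$g_i(\vec v)=(\beta+c_i^*)\,[\vec v\models\gamma_i]-c_i(\vec v).$$
Thus every outcome that satisfies $\gamma_i$ is preferred to every outcome that does not. Dividing by $\beta$, we assume $\beta=1$.

Hyland et al. [2023] instead give the goal the weight $1+c_i^*+\kappa_i^*$, where $\kappa_i^*$ is the largest payment offered to $i$. We fix the weight in advance because it now affects preferences over lotteries. For an agent without costs, the conventions are equivalent. Dividing their utility by $1+\kappa_i^*$ gives ours up to a constant, and the rescaled payments range over all rational tables with entries in $[0,1)$.

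**Semialgebraic Sets:** Throughout, *semialgebraic* means definable over the reals by a first-order formula with rational coefficients. An *expression* is a term built from variables and rational constants using $+$, $\times$ and $\max$. We use two standard facts.

- **(S1)** A compact semialgebraic set has a computable semialgebraic triangulation in which finitely many given semialgebraic subsets are unions of open simplices. For quantifier-free input in fixed dimension, this takes polynomial time [Basu et al., 2006].
- **(S2)** A closed semialgebraic set has the form $\bigcup_a\bigcap_b\{p_{ab}\le0\}$ for finitely many rational polynomials [Prestel and Delzell, 2001, §2.4]. It is therefore the zero set of the non-negative expression $\min_a\max_b\max(p_{ab},0)$.

**Stable Homotopy:** Let $\Sigma$ denote reduced suspension. A pointed map $f$ is *stably null* if some $\Sigma^kf$ is null-homotopic. The stable classes of maps to $S^m$ form the stable cohomotopy groups $\pi^m$. For a finite complex $K$ with subcomplex $L$, we use the following [Hatcher, 2002].

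- **(H1)** If $\dim K\le2m-2$, homotopy classes of maps $K\to S^m$ correspond bijectively to stable classes (Freudenthal's theorem).
- **(H2)** There is a natural exact sequence $\pi^{m-1}(K)\to\pi^{m-1}(L)\xrightarrow{\delta}\pi^m(K,L)$.

## 4 Contracts with Reports

A *contract* consists of a finite non-empty report set $M_i$ for each agent, together with payment functions
$$\kappa_i:\prod_jY_j\times\prod_jM_j\to\mathbb Q\cap[0,1).$$
The agents simultaneously choose pairs $(v_i,m_i)$, and agent $i$ receives utility $g_i+\kappa_i$. A mixed strategy may correlate an agent's report with its own action.

The contract *implements* $\varphi$ if $\varphi$ holds with probability one in every mixed Nash equilibrium. The game is finite, so at least one equilibrium exists.

> **Mixed Contractibility**
> *Given:* Game $B$ with $n\ge3$, cap $\beta$, observable set $\mathcal O$, formula $\varphi$.
> *Question:* Does some contract implement $\varphi$?

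In the next two examples, agent 3 is a bystander with goal $\top$, no costs and an irrelevant variable.

**Example 1.** Agent $i\in\{1,2\}$ controls $p_i,q_i$, has no costs and has goal $p_1\leftrightarrow p_2$. Everything is observable, and $\varphi=p_1\wedge p_2$. When $p_1=p_2=0$, pay $1/2$ to agent 1 if $q_1=q_2$ and to agent 2 otherwise. Pure equilibria then exist, and all satisfy $\varphi$.

Yet no contract implements $\varphi$. Given any contract, take a mixed equilibrium of the game restricted to $p_1=p_2=0$. An agent who switches to $p_i=1$ loses its goal, so this is an equilibrium of the whole game. In it, $\varphi$ always fails.

**Example 2.** An inspector (agent 1) visits on one of two days $p\in\{0,1\}$ and is indifferent between them. Only $p$ is observable. A cleaner (agent 2) either cleans on both days at cost $1/3$, or picks one day and incurs cost $1$ if the inspector comes on the other. Both goals are $\top$, and $\varphi$ says that the cleaner cleans on both days. This is the cleaner's only optimal choice exactly when $1/3<\Pr[p]<2/3$.

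Without reports, the inspector has an optimal pure choice whatever the payments, so there is an equilibrium in which $\varphi$ fails. Now ask agent 3 to forecast $p$. Pay $1/2$ to agent 3 if the forecast is right, and to the inspector if it is wrong. Every equilibrium has $\Pr[p]=1/2$, so $\varphi$ is implemented.

## 5 Contract Design

### The Obstruction

For $s\in\mathbb R^{Y_i}$, let $s^\circ$ be $s$ with its mean subtracted from each coordinate. Define
$$T=\prod_i\{s^\circ: s\in[0,1)^{Y_i}\},\qquad X=\prod_i\Delta(Y_i).$$
Both have dimension $d=\sum_i(|Y_i|-1)\ge1$. The set $T$ of *bonuses* consists of the vectors whose blocks each sum to zero and have range less than one. It is a bounded open convex neighbourhood of $0$ in its linear span $E$.

For $t\in T$, let $B_t$ be the game without reports in which agent $i$ has utility $g_i(\vec v)+t_i(y_i)$. For a mixed profile $\sigma$, let $\sigma|_{\mathcal O}\in X$ list the distributions of the observable actions. The *failure set* is the semialgebraic set
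$$F=\{(t,\sigma|_{\mathcal O}) : t\in T,\ \sigma\text{ is a mixed equilibrium of }B_t,\ \Pr\nolimits_\sigma[\varphi]<1\}.$$
Put $W=\overline T\times X$ and $A=\partial T\times X$. Projection to the first factor induces a pointed map
$$\omega:(F\cup A)/A\longrightarrow\overline T/\partial T\cong S^d,$$
which we call the *obstruction*. Since $F\cup A$ need not be compact, we first replace it by a finite complex.

**Proposition 1.** *There are a computable triangulation of $W$, subcomplexes $A\subseteq C\subseteq F\cup A$, a relatively open semialgebraic set $U\subseteq W$ containing $F\cup A$, and a semialgebraic retraction $r:U\to C$. Moreover, $C$ is a strong deformation retract of $F\cup A$.*

*Proof.* Triangulate $W$ compatibly with $F$ and $A$, and subdivide barycentrically. Let $C$ be the full subcomplex spanned by the barycentres that lie in $F\cup A$.

A point of an original open simplex has positive weight on the barycentre of that simplex, and its remaining weight is on barycentres of faces. Hence $C\subseteq F\cup A$, and every point of $F\cup A$ has positive weight on a vertex of $C$. Since $A$ is closed, $A\subseteq C$.

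Let $U$ consist of all points with positive weight on a vertex of $C$. Let $r$ delete the other weights and renormalise. For $w\in F\cup A$, the segment from $w$ to $r(w)$ stays in the original open simplex of $w$, which gives the deformation. ∎

We may therefore regard $\omega$ as defined on $C/A$. Let $J=[-1,1]$, and for $k\ge0$ consider the following condition.

> **(E$_k$)** There is a continuous map $h:C\times J^k\to(E\times\mathbb R^k)\setminus\{0\}$ such that $h(t,x,z)=(t,z)$ whenever $t\in\partial T$ or $z\in\partial J^k$.

**Proposition 2.** *The following are equivalent: (a) $\omega$ is stably null; (b) $\Sigma^2\omega$ is null-homotopic; (c) (E$_k$) holds for some $k$.*

*Proof.* We have $\dim\Sigma^2(C/A)\le2d+2=2(d+2)-2$, so (a) and (b) are equivalent by (H1).

Put $Q=\overline T\times J^k$, $K=C\times J^k$ and $L=(A\times J^k)\cup(C\times\partial J^k)$. The projection $p:(K,L)\to(Q,\partial Q)$ induces $\Sigma^k\omega$ on the quotients.

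Suppose (E$_k$) holds. Project $h$ radially onto $\partial Q$. The straight-line homotopy from $p$ to this map stays in $Q$ and is fixed on $L$. Hence $\Sigma^k\omega$ is null-homotopic.

Conversely, suppose $\omega$ is stably null, and take $k=4$, so that $\partial Q\cong S^{d+3}$. By naturality in (H2), $\delta[p|_L]=\pm[\Sigma^4\omega]=0$. Thus $[p|_L]$ is the restriction of a stable class on $K$. Since $\dim K\le2d+4=2(d+3)-2$, (H1) applies to both $K$ and $L$. So $p|_L$ is homotopic to the restriction of a map $K\to\partial Q$. By the homotopy extension property, $p|_L$ itself extends, giving (E$_4$). ∎

### Eliminating Mixed Equilibria

A finite contract cannot evaluate an arbitrary continuous function. Nor is uniform approximation enough, because failing equilibria may accumulate at acceptable ones. The next proposition replaces $h$ by expressions that have no zero at any point of $F$.

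**Proposition 3.** *Suppose (E$_k$) holds. Then there are a rational $\lambda\in(0,1)$ and a map $H=(H_T,H_J):W\times J^k\to E\times\mathbb R^k$, given by expressions, such that for all $(t,x)\in F$ and $z\in J^k$:*

1. *$H(t,x,z)\neq0$;*
2. *$\langle z,H_J(t,x,z)\rangle<0$ if $z\in\partial J^k$;*
3. *$\langle t,H_T(t,x,z)\rangle<0$ if $t\in\partial(\lambda T)$.*

*Proof.* Choose $\varepsilon>0$ smaller than $1$, $\min\|h\|$ and $\min_{t\in\partial T}\|t\|$. By compactness, cover $C\times J^k$ by finitely many rational open boxes $O_j$ such that $h$ stays within $\varepsilon$ of a rational vector $e_j\in E\times\mathbb R^k$ on $O_j\cap(C\times J^k)$. The sets
$$U_j=\{(w,z)\in U\times J^k:(r(w),z)\in O_j\}$$
are semialgebraic, are open in $W\times J^k$, and cover $U\times J^k$. By (S2), there are expressions $\theta_j\ge0$ that are positive on $W\times J^k$ exactly at the points of $U_j$. Define
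$$H=-\sum_j\theta_je_j.$$

At each $(w,z)\in U\times J^k$, this is a negative multiple of a vector within $\varepsilon$ of $h(r(w),z)$. This proves (1). If $z\in\partial J^k$, the second component of $h(r(w),z)$ is $z$, and $\|z\|\ge1>\varepsilon$. This proves (2).

If $w=(t,x)\in A$, then $r(w)=w$ and the first component of $h(w,z)$ is $t$. Hence $\langle t,H_T\rangle<0$ on the compact set $A\times J^k$. Since $H$ is continuous on $W\times J^k$, (3) holds for $\lambda$ close enough to $1$. ∎

We next use reports to evaluate expressions. Each report will be a string of bits. A *signal* of agent $i$ is one of its report bits or an indicator $[y_i=y]$. The *value* $\bar b$ of a signal $b$ is the probability that it equals $1$.

A rational polynomial $P$ in signals is *admissible for $i$* if it uses no signal of $i$ and each monomial uses at most one signal of each agent, to the first power. As agents randomise independently, its expectation $\bar P$ is obtained by substituting values for signals.

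Each report bit $b$ of agent $i$ is given a *score* $bP$, with $P$ admissible for $i$. A contract *respects the scores* if each agent's payment is a positive multiple of the sum of its own scores, plus a term that does not depend on its own bits. An agent can overwrite one bit while leaving the rest of its mixed strategy unchanged. So in every equilibrium of such a contract,
$$\bar P>0\Rightarrow\bar b=1,\qquad\bar P<0\Rightarrow\bar b=0.\tag{$*$}$$

**Proposition 4.** *Let $n\ge3$. By adding finitely many scored bits, we can ensure either of the following in every equilibrium of every contract that respects the scores:*

1. *a new bit of a chosen agent has the same value as a given signal;*
2. *a given expression in the values of given signals equals a fixed rational affine function of the values of bits of agent 2.*

*Proof.* Let $i\ne j$ and let $P$ be admissible for $j$. Give $i$ a new bit $b$ and $j$ a new bit $a$, with scores $b(2a-1)$ and $a(P-b)$. By $(*)$, if $\bar b<\bar P$ then $\bar a=1$ and hence $\bar b=1$. If $\bar b>\bar P$ then $\bar a=0$ and hence $\bar b=0$. Therefore
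$$\bar b=\operatorname{clip}(\bar P):=\min(1,\max(0,\bar P)).$$

For (1), let $P$ be the given signal, and let $j$ differ from its owner and from the chosen agent $i$.

For (2), use induction on the expression. Inputs are handled by (1), and constants and sums are immediate. Suppose $f$ and $f'$ are already affine functions of values. Copy the signals in $f$ to agent 1 and those in $f'$ to agent 2. Then $ff'$ and $f-f'$ are expectations of polynomials admissible for agent 3. For a rational $\Lambda>0$ that bounds their absolute values,
$$ff'=2\Lambda\operatorname{clip}\Big(\frac{ff'+\Lambda}{2\Lambda}\Big)-\Lambda,\qquad
\max(f,f')=f'+\Lambda\operatorname{clip}\Big(\frac{f-f'}{\Lambda}\Big).$$
Apply the construction above with $i=2$ and $j=3$. ∎

We can now prove the characterisation.

**Theorem 1.** *Let $n\ge3$. Some contract with finite report sets and payments below the cap implements $\varphi$ if and only if $\omega$ is stably null.*

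*Proof.* **Necessity.** Suppose $\kappa$ implements $\varphi$. Let
$$R=\prod_i\prod_{y\in Y_i}\Delta(M_i)\subseteq[0,1]^k,\qquad k=\sum_i|Y_i||M_i|,$$
be the set of rules for choosing a report given one's own observable action. Let $\Pi$ be the nearest-point projection onto $R$.

For $x\in X$ and $z\in J^k$, put $\rho=\Pi(2z)$. Let $a_i(y,m)$ be the expected payment to agent $i$ for observable action $y$ and report $m$, when each other agent $j$ draws $y_j$ from $x_j$ and then reports according to $\rho$. These numbers form a vector $a\in[0,1)^k$. Define
$$\tau_i(x,z)=\Big(\max_ma_i(\cdot,m)\Big)^\circ,\qquad\nu(x,z)=\tfrac12\Pi(\rho+a).$$
The map $(\tau,\nu)$ is continuous and takes values in the interior of $Q=\overline T\times J^k$.

We claim that $(t,z)\neq(\tau(x,z),\nu(x,z))$ for all $(t,x,z)\in C\times J^k$. Suppose that equality holds. Then $t\notin\partial T$, so $(t,x)\in F$. Let $\sigma$ be an equilibrium of $B_t$ with $\sigma|_{\mathcal O}=x$ and $\Pr_\sigma[\varphi]<1$.

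From $z=\nu(x,z)$ we get $2z\in R$, and so $\rho=2z=\Pi(\rho+a)$. This means that $\rho$ maximises $\langle\cdot,a\rangle$ over $R$. Hence, for every $i$ and $y$, the rule $\rho$ uses only reports that maximise $a_i(y,\cdot)$.

Let the agents act according to $\sigma$ and report according to $\rho$. The payoff to agent $i$ from $(v_i,m_i)$ is
$$g_i(v_i,\sigma_{-i})+a_i(y_i,m_i)\le g_i(v_i,\sigma_{-i})+t_i(y_i)+\text{constant},$$
with equality for the reports that $\rho$ uses. As $\sigma$ is an equilibrium of $B_t$, this profile is an equilibrium under $\kappa$. In it, $\varphi$ fails with positive probability. This contradiction proves the claim.

Let $h(t,x,z)$ be the point at which the ray from $(\tau(x,z),\nu(x,z))$ through $(t,z)$ meets $\partial Q$. This map is continuous and non-zero, and equals $(t,z)$ when $(t,z)\in\partial Q$. So (E$_k$) holds, and $\omega$ is stably null by Proposition 2.

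**Sufficiency.** Take $k$, $H$ and $\lambda$ from Propositions 2 and 3. Give agent 1 *selector bits* $s_{i,y}$ for $i\in N$ and $y\in Y_i$, and further selector bits $s_1,\dots,s_k$. Their values determine
$$t_i=\lambda(\bar s_{i,\cdot})^\circ,\qquad z_l=2\bar s_l-1.$$
As the values range over the unit cube, $(t,z)$ ranges over all of $\lambda\overline T\times J^k$. The values of the signals $[y_i=y]$ determine $x\in X$.

By Proposition 4, we can add scored bits so that each coordinate of $H(t,x,z)$ is, in equilibrium, the expectation of an affine function of agent 2's bits. Let the score of each selector bit be that bit times the affine function for the corresponding coordinate. Also copy each $s_{i,y}$ to a bit $b_{i,y}$ of an agent other than $i$. Define
$$\kappa_i=\frac{1-\lambda}{2}+\lambda\,b_{i,y_i}+\varepsilon\cdot(\text{sum of the scores of }i\text{'s bits}).$$
For a small enough rational $\varepsilon>0$, all payments lie in $(0,1)$. This contract respects the scores.

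Take any mixed equilibrium, and let $\sigma$ be its profile of distributions over actions. Agent $i$'s action affects its expected payment only through the term $\lambda\bar b_{i,y_i}=\lambda\bar s_{i,y_i}$, which is $t_i(y_i)$ plus a constant. Hence $\sigma$ is an equilibrium of $B_t$, and $\sigma|_{\mathcal O}=x$.

Fix the vector $H=H(t,x,z)$. Each block of $H_T$ sums to zero, so $(*)$ for the selector bits says that $t$ maximises $\langle\cdot,H_T\rangle$ over $\lambda\overline T$ and $z$ maximises $\langle\cdot,H_J\rangle$ over $J^k$. Both sets contain $0$ in their interior.

Suppose $(t,x)\in F$. If $H_J\ne0$, then $z\in\partial J^k$ and $\langle z,H_J\rangle>0$, contradicting Proposition 3(2). If $H_T\neq0$, then $t\in\partial(\lambda T)$ and $\langle t,H_T\rangle>0$, contradicting Proposition 3(3). So $H=0$, contradicting Proposition 3(1). Therefore $(t,x)\notin F$, and $\Pr_\sigma[\varphi]=1$. ∎

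The proof does not use the logical form of the goals or the objective. It applies to any finite game with at least three agents and rational payoffs in which the principal observes a fixed function of each agent's action. It also applies to any semialgebraic requirement on $\sigma$, such as $\Pr_\sigma[\varphi]\ge9/10$.

### The Effect of Hidden Actions

Under full observation, the criterion reduces to ordinary cohomology. As in Kohlberg and Mertens [1986], an equilibrium pair $(t,\sigma)$ is determined by the vectors $(\sigma_i+t_i+g_i(\cdot,\sigma_{-i}))^\circ$, whose nearest points in the simplices are the $\sigma_i$. So $\dim F\le d$. By Hopf's theorem, $\omega$ is then stably null exactly when it induces zero on $H^d(\,\cdot\,;\mathbb Z)$.

Hidden actions remove this bound on the dimension. Suppose that only agent 1 has observable variables, and write $Y=Y_1$. A *quadratic system* is a finite list of inequalities $P(s,x,\xi)\le0$ in unknowns $s\in[0,1]^Y$, $x\in X$ and $\xi\in[0,1]^\mu$. Each $P$ has integer coefficients and is the sum of an affine function of $(s,x)$ and a polynomial of degree at most two in $\xi$. The system *describes* the set of pairs $(-s^\circ,x)$ obtained from its solutions.

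**Proposition 5.** *Every compact semialgebraic set $Z\subseteq\overline T\times\operatorname{int}X$ is described by a quadratic system. From any such system one can construct a three-agent game and an objective with $F=Z\cap(T\times X)$.*

*Proof.* By (S2), $Z$ is the zero set of an expression $\theta$. Introduce an unknown for each input and each subexpression of $\theta(-s^\circ,x)$, and require the output to be zero. These quantities are bounded, so they can be rescaled to $[0,1]$. Sums and products give quadratic constraints. So does $w=\max(u,u')$, through $w\ge u$, $w\ge u'$ and $(w-u)(w-u')=0$. Every point of $\overline T$ has the form $-s^\circ$, so this system describes $Z$.

Given a system, construct the following game.

- Agent 1 chooses the observable $y_1\in Y$ and a hidden index $\ell_1\in\{0,\dots,\mu\}$.
- Agent 2 chooses hidden bits $(q_y)_{y\in Y}$ and a hidden index $\ell_2\in\{0,\dots,\mu\}$.
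- Agent 3 makes a hidden choice of a *test*, or *passes*.

Choices are coded in binary, with unused codes meaning index $0$ or passing. Agent 1's goal is that $q_{y_1}$ be true, and the other goals are $\top$. Agents 1 and 2 have no costs.

A test is a function of the choices of agents 1 and 2. Each inequality gives one test, by the following substitution for the monomials of $P$:
$$s_y\mapsto q_y,\quad x_y\mapsto[y_1=y],\quad\xi_l\mapsto\mu[\ell_1=l],\quad\xi_l\xi_{l'}\mapsto\mu^2[\ell_1=l][\ell_2=l'].$$
For $1\le l\le\mu$, add the tests $\pm([\ell_1=l]-[\ell_2=l])$ and $\mu[\ell_1=l]-1$. Let $\Lambda\ge0$ be an upper bound on all tests. Passing costs agent 3 the amount $\Lambda$, and a test costs $\Lambda$ minus its value. The objective $\varphi$ is that agent 3 does not pass.

Passing is a best reply exactly when every test has non-positive expectation. This holds exactly when $\ell_1$ and $\ell_2$ have the same distribution and the numbers
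$$s_y=\Pr[q_y],\qquad x_y=\Pr[y_1=y],\qquad\xi_l=\mu\Pr[\ell_1=l]$$
solve the system. Every solution arises from some pair of mixed strategies.

Agent 2 is indifferent between all its choices. Agent 1 earns $s_y+t_1(y)$ from $y$ in $B_t$, whatever its index. At a solution, $x$ has full support, so agent 1's strategy is optimal exactly when $t_1=-s^\circ$. Hence $F=Z\cap(T\times X)$. ∎

In these games, agent 1 has no costs, and the other agents have trivial goals and no observable variables. The necessity proof never uses the cap for an agent without observable variables. So these games have the same answers under the uncapped utilities of Hyland et al. [2023].

**Theorem 2.** *For every map $f:S^a\to S^b$ with $a\ge b\ge1$, there is a three-agent instance in which $(F\cup A)/A$ is a sphere and $\omega$ represents the stable class of $f$. Its objective is implementable if and only if $f$ is stably null.*

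*Proof.* By polynomial approximation and normalisation, we may assume that $f$ is semialgebraic. Extend it to the closed unit balls by $\hat f(ru)=rf(u)$, for $0\le r\le1$ and $u\in S^a$.

Give agent 1 enough observable variables that $d=|Y|-1\ge a+1$. Choose a rational affine embedding $e:D^{a+1}\to\operatorname{int}X$. Choose also a semialgebraic homeomorphism $\Psi:D^{b+1}\times D^{d-b-1}\to\overline T$, for instance by radial rescaling. Apply Proposition 5 to
$$Z=\{(\Psi(\hat f(u),z),\,e(u)):u\in D^{a+1},\ z\in D^{d-b-1}\}.$$
This set is homeomorphic to $D^{a+1}\times D^{d-b-1}$, and it meets $A$ precisely in the boundary of that ball. Hence $(F\cup A)/A\cong S^{a+d-b}$, and $\omega$ is $\Sigma^{d-b}f$. Theorem 1 completes the proof. ∎

For $a>b$, this obstruction induces zero on reduced homology and cohomology with any coefficients. So the cohomological test for full observation fails once actions are hidden. The next result expresses this difference in terms of contracts alone.

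**Corollary 1.** *There is a three-agent instance with three observable variables that has the following property. Let $j$ disjoint teams play copies of it under one joint contract, and let the objective be that at least one copy of $\varphi$ holds. This objective is implementable if and only if $j\ge4$.*

*Proof.* Apply Theorem 2 to the Hopf map $\eta:S^3\to S^2$, with $d=7$. For fixed bonuses, the copies do not interact. By independence, the disjunction fails with positive probability exactly when each copy of $\varphi$ does. So the joint failure set is $F^j$.

Here $F$ is closed in $T\times X$, so the domain of each obstruction is the one-point compactification of the failure set. The joint obstruction is therefore the $j$-fold smash power of $\omega$, which represents $\eta^j$. In the stable homotopy groups of spheres, $\eta^3\ne0$ and $\eta^4=0$ [Toda, 1962]. ∎

### Complexity of Contract Design

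Enumerating contracts confirms the positive instances, but it never refutes the negative ones. Theorem 1 gives a test that always terminates.

**Theorem 3.** *Mixed Contractibility is decidable, and an implementing contract can be computed whenever one exists. For each fixed number of observable variables, the decision problem is in 2EXPTIME.*

*Proof.* Compute a quantifier-free description of $F$, and then the complexes of Proposition 1. Since $X$ is convex, the projection $W/A\to\overline T/\partial T$ is a homotopy equivalence. By Theorem 1 and Proposition 2, the answer is positive exactly when the inclusion
$$\Sigma^2(C/A)\hookrightarrow\Sigma^2(W/A)$$
is null-homotopic. This is a simplicial map between finite simplicial sets, and its target is simply connected. Filakovský and Vokřínek [2020, Theorem A] decide whether two such maps are pointed homotopic, in polynomial time when the dimension of the domain is fixed. We compare the inclusion with the constant map.

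The set $F$ is defined by an existential formula of exponential size, with exponentially many quantified variables and $2d$ free variables. If $|\mathcal O|$ is fixed, then so is $d$. Eliminating one block of quantifiers takes doubly exponential time [Renegar, 1992], and the remaining steps are polynomial in the size of its output.

If the answer is positive, enumerate contracts. Whether a given contract implements $\varphi$ is a first-order statement about the reals, so it can be decided. ∎

**Theorem 4.** *With one observable variable and costs given by circuits, Mixed Contractibility is EXPSPACE-complete. Hardness holds for three agents.*

*Proof.* Let agent 1 control the observable variable. Identify $\overline T$ with $[-1,1]$ through $t_1(1)-t_1(0)$, and $X$ with $[0,1]$. Then $A$ consists of the two vertical sides of the rectangle $W$.

If a path in $F\cup A$ joins these sides, it gives a loop that $\omega$ maps to $S^1$ with degree $\pm1$. Then $\omega$ is not stably null. If there is no such path, the sides lie in different components of $C$, and a locally constant map witnesses (E$_0$). So $\varphi$ is implementable exactly when there is no such path.

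**Membership.** We use two parallel algorithms. Renegar [1992] eliminates one block of $q$ real quantifiers from a formula with a fixed number of free variables, in parallel time polynomial in $q$ and in the logarithms of the degree and the input size. The work is polynomial in the input size and the degree, raised to a power $O(q)$. Kozen and Yap [1985] compute a cell decomposition with adjacencies, for rational polynomials in a fixed number of variables, in NC.

The first algorithm describes the planar set $F$ by a formula of doubly exponential size, in exponential parallel time. The second, followed by graph reachability, decides whether the path exists, again in exponential parallel time. The standard simulation of parallel time by space gives EXPSPACE.

**Hardness.** EXPSPACE equals alternating exponential time [Chandra et al., 1981]. By the usual computation tableau, it is therefore EXPSPACE-hard to decide a sentence
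$$\exists b_1\forall a_1\cdots\exists b_m\forall a_m\ \psi(a,b),$$
where $m$ is exponential and $\psi$ is an exponential-size circuit whose gates can be computed from their indices in polynomial time.

For $0\le j\le m$ and $a,b\in\{0,1\}^j$, define the rectangle
$$R_{a,b}=\Big(\sum_{l\le j}a_l2^{-l}+[0,2^{-j}]\Big)\times\Big(\sum_{l\le j}2b_l3^{-l}+[0,3^{-j}]\Big).$$
Define $G_{a,b}\subseteq R_{a,b}$ recursively. It always contains the two vertical sides of $R_{a,b}$. If $j=m$, it contains the whole rectangle when $\psi(a,b)$ holds, and nothing more otherwise. If $j<m$, the rest of it is the union of the four sets $G_{aa',bb'}$ with $a',b'\in\{0,1\}$.

The four subrectangles form two disjoint rows, indexed by $b'$. The two rectangles in a row meet exactly in a common vertical side. So $G_{a,b}$ joins its two sides exactly when, for some $b'$ and both values of $a'$, the set $G_{aa',bb'}$ does. By induction, the set $G$ at level $0$ joins the sides of the unit square exactly when the sentence is true.

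We describe $G$ by quadratic constraints on unknowns in $[0,1]$. Take unknowns $a_l,b_l,e_l$ for $1\le l\le m$, and one for each gate of $\psi$. Make each of these unknowns $u$ Boolean by $u(1-u)=0$, and impose the gate equations. Add unknowns $p_0,\dots,p_m$ and $r_0,\dots,r_m$. Writing $\psi$ for the output gate, require
$$e_1\ge\dots\ge e_m,\qquad p_m(1-p_m)\le e_m\psi,$$
$$p_{l-1}=p_l+\tfrac12e_l(a_l-p_l),\qquad r_{l-1}=r_l+\tfrac23e_l(b_l-r_l).$$
The bits $e_l$ select a level $j=\sum_le_l$. The recurrences map $(p_m,r_m)$ affinely onto the level-$j$ rectangle given by the first $j$ bits of $a$ and $b$. The inequality for $p_m$ confines the point to the vertical sides unless $j=m$ and $\psi$ holds. So $(p_0,r_0)$ ranges over exactly $G$.

Finally, impose $s_0-s_1=2p_0-1$ and $x_1=(1+r_0)/3$, and clear denominators. The resulting system describes an affine copy of $G$ in $\overline T\times\operatorname{int}X$ whose two outer sides lie in $A$. Apply Proposition 5.

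Each test has a bounded number of terms and can be computed from its index in polynomial time. Indices have polynomially many bits, and we may take $\Lambda=O(\mu^2)$. So the game and its cost circuit are constructed in polynomial time. Its objective is implementable exactly when the sentence is false. Since EXPSPACE is closed under complement, hardness follows. ∎

One might expect reports to be useful only for learning the distribution of observed actions. Define a *feedback rule* to be a continuous map $f:X\to T$. Say that it *enforces* $\varphi$ if $\varphi$ holds with probability one under every $\sigma$ that is an equilibrium of $B_{f(\sigma|_{\mathcal O})}$. Equivalently, $(f(x),x)\notin F$ for all $x\in X$.

**Theorem 5.** *It is undecidable whether some feedback rule enforces $\varphi$, even with three agents and three observable variables. For $n\ge3$, every enforceable objective is implementable by a contract, but the converse fails.*

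*Proof.* Let agent 1 have three observable variables, so that $d=7$. By the Novikov–Boone theorem, there is a finite two-dimensional complex $P$ for which it is undecidable whether a given edge loop is null-homotopic. Embed $P$ in $T$ with rational vertices. As in Proposition 1, fix an open semialgebraic neighbourhood $O\subseteq T$ that retracts onto $P$. Fix a rational $\varepsilon>0$ such that $O$ contains all points within $\varepsilon$ of $P$. Fix also a rational square $D\subseteq\operatorname{int}X$.

Represent the given loop by a rational piecewise linear map $\alpha:\partial D\to P$. Apply Proposition 5 to
$$Z=\big((\overline T\setminus O)\times D\big)\cup\{(t,x)\in\overline T\times\partial D:\|t-\alpha(x)\|\ge\varepsilon\}.$$
This is effective, since an expression with zero set $Z$ can be found by enumeration. A rule $f$ enforces $\varphi$ exactly when $f(D)\subseteq O$ and $\|f-\alpha\|<\varepsilon$ on $\partial D$.

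If such a rule exists, then $\alpha$ is homotopic in $O$ to $f|_{\partial D}$, which extends over $D$. Retracting onto $P$ shows that $\alpha$ is null-homotopic in $P$. Conversely, a null-homotopy extends $\alpha$ to a map $D\to P$. Composing it with the nearest-point projection $X\to D$ gives an enforcing rule. This proves undecidability.

In any instance, if $f$ enforces $\varphi$, send $(t,x)\in C$ to the point where the ray from $f(x)$ through $t$ meets $\partial T$. This witnesses (E$_0$), so $\varphi$ is implementable by Theorem 1. If the converse held, Theorem 3 would decide enforceability. ∎

## 6 Concluding Remarks

For at least three agents, finite reports and a strict cap on payments, we have determined exactly when a principal with partial observation can make every mixed equilibrium satisfy her objective. The criterion is decidable. Under full observation it reduces to ordinary cohomology, whereas with hidden actions every stable homotopy class of maps between spheres can occur.

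Several questions remain open. Our necessity proof holds for any number of agents, but our contracts use a third agent to compare the reports of two others. We do not know the exact complexity when more variables are observable, and we give no useful bound on the size of the contracts. Finally, if the principal observes only a noisy signal of the joint action, scoring a report can itself change the reporter's preferred action. An exact criterion for that model would need to account for this interaction.
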